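\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\def\bm{\boldsymbol}
\newcommand{\dd}{\mathrm d}
\newcommand{\lobs}{\ell_{\mathrm{obs}}}
\DeclareMathOperator{\Lip}{Lip}

\title{Hazard Averaging for the Convergence of Censored Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censored flow matching (CFM) learns a generator of event times from right-censored data by repeatedly imputing the censored times and refitting a flow.
Tan, Chen, He, Wu, Mukherjee and Zhang established its population-level convergence through the general theory of expectation--maximization (EM), assuming that the likelihood has a unique stationary point.
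We give an elementary proof of their theorem from one identity: a CFM step replaces the current hazard by a weighted average of the current hazard and the true hazard.
After a simple modification near the end of the time interval, the weight on the true hazard is bounded below, so the error shrinks geometrically.
The product rule, applied to the same identity, keeps the iterates uniformly Lipschitz in time and covariates.
The proof needs no \(Q\)-function, likelihood ascent or compactness of a density class.
It also removes the uniqueness assumption and gives an explicit rate for each limit in the theorem.
\end{abstract}

\noindent{\it Keywords:} Flow matching, geometric convergence, hazard function, self-consistency, survival analysis

\section{Introduction}

Generative models of event times are used in survival analysis for imputation, prediction and the release of synthetic data.
Flow matching \citep{liu2022,lipman2022} trains such a model by regressing on paths that join base samples to data samples.
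Under right censoring, some of these paths have no observed endpoint.
Censored flow matching (CFM), introduced by \citet{tan2026}, draws each missing endpoint from the current model, conditioned to exceed the censoring time, and then refits the flow.

The main guarantee for this procedure is Theorem~4 of \citet{tan2026}, which has three parts.
The generated densities stay in a fixed Lipschitz class.
The true density maximizes the observed likelihood over this class, and all limit points of the iterates are stationary.
Finally, if the true density is the only stationary point, then the likelihood, the generated distribution and the truncated log-densities converge.
Their argument identifies CFM with an expectation--maximization (EM) algorithm.
It then uses likelihood ascent, compactness of the class, and continuity of the likelihood and the \(Q\)-function, in the manner of \citet{wu1983}.\footnote{We rely on the account of the proof in Section~3 of \citet{tan2026}. Their supplement was not available to us.}

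In this article, we prove all three parts by computing the error exactly.
After imputation, the subjects at risk at time \(t\) form two groups.
Those still under observation fail at the true hazard rate, and those censored before \(t\) fail at the hazard rate of the current model.
The new hazard is therefore an average of the two, that is,
\[
h_{k+1}-h_T=\theta_k\,(h_k-h_T),
\]
where \(\theta_k(t)\) is the imputed share of the risk set.
Hazards are unbounded at the end of a finite time interval, so we freeze their denominators at the last possible censoring time.
The identity is unaffected, every function in it becomes bounded, and \(\theta_k\) stays uniformly below one.
Convergence follows by iterating the identity, and uniform Lipschitz continuity follows by applying the product rule to it.
We also prove directly that the fitted flow generates the imputed distribution, so no result of \citet{tan2026} is used.

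\subsection{Related Literature}

Three lines of work bear on our argument.

\paragraph*{Self-consistent Estimation.}
On survival functions, a CFM step is the population form of the self-consistency iteration of \citet{efron1967}.
\citet{strawderman2023} study its fixed-point equation through Volterra integral equations.
For a finite sample, convergence of the iterates to the Kaplan--Meier estimator is treated by \citet{gu2020} and by \citet{bacak2026}, of which we have seen only excerpts.
The expression of the true hazard through observable quantities is the classical fact behind the Nelson--Aalen estimator.
The averaging identity is a short consequence of these ideas. We know no reference for it, but a discrete form may well be known.
Our contribution is to use it, with a frozen denominator, to control densities and their Lipschitz constants uniformly in time and covariates.

\paragraph*{Convergence Rates for EM.}
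\citet{dempster1977} relate the local rate of EM to the fraction of missing information, and \(\theta_k\) can be read as an exact, global instance of that principle.
For generative models trained on corrupted data, \citet{hosseintabar2025} and \citet{modi2025} obtain rates in Kullback--Leibler divergence under quantitative identifiability conditions.
Such bounds do not by themselves give the uniform convergence or the Lipschitz bounds required here.

\paragraph*{Rectified Flow.}
\citet{liu2022} show that a rectified flow has the intended marginals when its differential equation is uniquely solvable.
\citet{mena2025} prove solvability on bounded domains for densities bounded away from zero.
\citet{bansal2024} observe that a uniquely solvable one-dimensional flow preserves quantile levels.
We use that observation to construct the flow, allowing the base density to vanish at the endpoints.

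\subsection{Organization}

Section~\ref{sec:method} sets up CFM and reduces it to a recursion for densities.
Section~\ref{sec:hazard} presents the averaging identity and the convergence theorem, and Section~\ref{sec:disc} comments on their scope.
All proofs are in the Supplementary Materials that follow the references.

\section{Time-to-Event Generation}\label{sec:method}

Let \(T\) be an event time, \(C\ge0\) a censoring time and \(\bm X\in\mathcal X\subset\mathbb R^d\) a covariate vector.
The data are \(\bm X\), \(Y=T\wedge C\) and \(\Delta=\mathbb I(T\le C)\), where \(\wedge\) denotes the minimum and \(\mathbb I\) an indicator.
Conditional laws are specified for every \(\bm x\in\mathcal X\), and \(T\) and \(C\) are independent under each of them.
The target is the conditional density \(p_T(t\mid\bm x)\) of \(T\), which lives on an interval \([0,I]\).

For a function \(f\) on \(\Omega=[0,I]\times\mathcal X\), we write \(\|f\|_\infty\) for its supremum norm and \(\Lip(f)\) for its Lipschitz constant in the metric \(|t-s|+\|\bm x-\bm x'\|\).
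Densities are identified with their continuous versions, and \(\bm x\) is often suppressed.
The survival function and the truncations of a conditional density \(p\) are
\[
S_p(y\mid\bm x)=\int_y^I p(t\mid\bm x)\,\dd t,
\qquad
p(t\mid\bm x,T>y)=\frac{p(t\mid\bm x)\,\mathbb I(t>y)}{S_p(y\mid\bm x)}.
\]

\subsection{Flow Matching for Censored Data}

A vector field \(v\) generates an event time \(Z_1\) from a base density \(p_Z\) through
\begin{equation}\label{eq:ode}
\frac{\dd Z_u}{\dd u}=v(u,Z_u,\bm x),\qquad u\in[0,1],\qquad Z_0\sim p_Z.
\end{equation}
A solution is an absolutely continuous path in \([0,I]\) that satisfies the equation for almost every \(u\).
Let \(\widetilde T_k\) be the time generated by the \(k\)th field \(v^{(k)}\), and let \(p_k=p_{T,v^{(k)}}\) be its conditional density.

Given a density \(p\), define the \emph{completed time} \(W\) to be \(Y\) if \(\Delta=1\), and a draw from \(p(\cdot\mid\bm X,T>Y)\) if \(\Delta=0\).
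Population CFM completes the data with \(p=p_k\) and chooses \(v^{(k+1)}\) to minimize
\begin{equation}\label{eq:loss}
\mathbb E\left[\{v(U,W_U,\bm X)-(W-Z)\}^2\right],
\qquad W_u=(1-u)Z+uW,
\end{equation}
where \(Z\sim p_Z\), \(U\sim\mathrm{Unif}(0,1)\) and \((W,\bm X)\) are independent.
Splitting this expectation according to \(\Delta\) gives the two-term loss of \citet{tan2026}.

We work under their two assumptions.
For \(j=0,1\), put
\[
g_j(t\mid\bm x)=\mathbb P(\Delta=j\mid\bm X=\bm x)\,p_Y(t\mid\Delta=j,\bm X=\bm x),
\]
and let \(\mathcal S_{\bm x}\) be the support of \(Y\) given \(\Delta=0\) and \(\bm X=\bm x\).

\begin{Assumption}\label{as:1}
The following hold for each \(\bm x\in\mathcal X\).
\begin{itemize}
\item[(a)] \(p_Z\) is supported on \([0,I]\), continuous there, and positive on \((0,I)\).
\item[(b)] Both densities \(p_Y(\cdot\mid\Delta=j,\bm X=\bm x)\) exist and vanish outside \([0,I]\). The one with \(j=1\) is continuous on \([0,I]\) and positive on \((0,I)\).
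\item[(c)] \(0<\mathbb P(\Delta=1\mid\bm X=\bm x)<1\).
\end{itemize}
\end{Assumption}

\begin{Assumption}\label{as:2}
The set \(\mathcal X\) is compact, and \(p_T\) and \(p_0\) are conditional densities on \([0,I]\). In addition:
\begin{itemize}
\item[(a)] \(p_T\), \(p_0\), \(g_0\) and \(g_1\) are Lipschitz on \(\Omega\).
\item[(b)] For both \(f=p_0\) and \(f=g_1\), we have \(\inf_\Omega f>0\) and
\(\inf_{\bm x\in\mathcal X,\,y\in\mathcal S_{\bm x}}\int_y^I f(t\mid\bm x)\,\dd t>0\).
\end{itemize}
\end{Assumption}

\subsection{Density Recursion for CFM}

Define the constants
\begin{equation}\label{eq:const}
\tau=\sup\bigcup_{\bm x\in\mathcal X}\mathcal S_{\bm x},
\qquad
c=\inf_\Omega\,(p_0\wedge g_1),
\qquad
\delta=c\,(I-\tau).
\end{equation}
Since \(\int_y^I g_1\le(I-y)\|g_1\|_\infty\), Assumption~\ref{as:2}(b) gives \(\tau<I\). Hence \(0<\delta\le cI\le1\).
Let \(\mathcal P\) be the set of conditional densities on \([0,I]\) that are continuous on \(\Omega\) and at least \(c\). It contains \(p_0\).

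No censoring is observed after \(\tau\), so we stop our integrals there.
Write \(Jf(t\mid\bm x)=\int_0^{t\wedge\tau}f(y\mid\bm x)\,\dd y\), and for \(p\in\mathcal P\) set
\[
\bar S_p=1-Jp,\qquad R=1-J(g_0+g_1),\qquad A_p=J(g_0/\bar S_p).
\]
Thus \(\bar S_p(t)=S_p(t\wedge\tau)\) and \(R(t)=\mathbb P(Y>t\wedge\tau\mid\bm X=\bm x)\).
As \(p\) and \(g_1\) are at least \(c\) on \([\tau,I]\),
\begin{equation}\label{eq:bounds}
\delta\le\bar S_p\le1,\qquad \delta\le R\le1,\qquad 0\le A_p\le1/\delta.
\end{equation}

The first proposition describes the imputation step.

\begin{Proposition}[Law of the Completed Time]\label{pro:complete}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. If the data are completed with \(p\in\mathcal P\), then \(W\) has a conditional density \(\Psi p\in\mathcal P\), and
\begin{equation}\label{eq:update}
\Psi p=g_1+A_p\,p,
\qquad
\bar S_{\Psi p}=R+A_p\,\bar S_p.
\end{equation}
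Moreover, \(p_T\in\mathcal P\) and \(\Psi p_T=p_T\).
\end{Proposition}

The second equation in \eqref{eq:update} is Efron's iteration, stopped at \(\tau\).
What matters for us is that the two equations share the coefficient \(A_p\).
The next proposition describes the fitting step.

\begin{Proposition}[Exactness of the Fitted Flow]\label{pro:flow}
Suppose Assumption~\ref{as:1}(a) holds and \(W\) has conditional density \(m\in\mathcal P\). For \((u,z)\in(0,1)\times(0,I)\), let
\begin{equation}\label{eq:field}
v(u,z,\bm x)=
\frac{\int_0^I(t-\zeta)\,p_Z(\zeta)\,m(t\mid\bm x)\,\dd t}
{\int_0^I p_Z(\zeta)\,m(t\mid\bm x)\,\dd t},
\qquad \zeta=\frac{z-ut}{1-u},
\end{equation}
and let \(v=0\) elsewhere. Then \(v\) minimizes \eqref{eq:loss}.
For each \(\bm x\), exactly one solution of the differential equation in \eqref{eq:ode} passes through each point of \([0,1]\times[0,I]\).
If \(Z_0\sim p_Z\), then \(Z_u\) has the law of \(W_u\) given \(\bm X=\bm x\), for all \(u\in[0,1]\).
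\end{Proposition}

\begin{Remark}[Choice of Minimizer]
The loss determines its minimizer only up to a null set, so a statement about every \(\bm x\) must refer to a fixed version. We use \eqref{eq:field}.
Any other minimizer agrees with it almost surely at \((U,W_U,\bm X)\), and hence at \((U,Z_U,\bm X)\).
Almost every trajectory of \eqref{eq:field} therefore solves the other equation too.
If that equation is uniquely solvable, it generates the same law for almost every \(\bm x\).
\end{Remark}

Propositions~\ref{pro:complete} and~\ref{pro:flow} are proved in Parts~\ref{sup:complete} and~\ref{sup:flow} of the Supplementary Materials.
By induction, they show that every CFM step is well defined and that
\begin{equation}\label{eq:recursion}
p_{k+1}=\Psi p_k\in\mathcal P,\qquad k\ge0.
\end{equation}

\section{CFM as a Hazard-Averaging Algorithm}\label{sec:hazard}

We now rewrite \eqref{eq:recursion} in terms of hazards and deduce the convergence theorem.

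\subsection{Hazard Averaging via CFM}

For \(p\in\mathcal P\), define the \emph{stopped hazard} \(h_p=p/\bar S_p\).
It equals the ordinary hazard \(-\partial_t\log S_p\) on \([0,\tau]\), and it is bounded on all of \(\Omega\).
Since \(S_p(0)=1\), it determines \(p\) through
\begin{equation}\label{eq:inverse}
\bar S_p=\exp(-Jh_p),\qquad p=h_p\,\bar S_p.
\end{equation}
From here on, the subscripts \(p_k\) and \(p_T\) are shortened to \(k\) and \(T\).

\begin{Theorem}[CFM as an Averaging Update]\label{the:average}
Under Assumptions~\ref{as:1} and~\ref{as:2}, every \(p\in\mathcal P\) satisfies, at each point of \(\Omega\),
\begin{equation}\label{eq:average}
h_{\Psi p}-h_T=\theta_p\,(h_p-h_T),
\qquad
\theta_p:=1-\frac{R}{R+A_p\bar S_p}\in[0,1-\delta].
\end{equation}
\end{Theorem}

Theorem~\ref{the:average} comes from dividing the first equation in \eqref{eq:update} by the second; see Part~\ref{sup:average}.
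It says that at every time and covariate value, a CFM step closes at least a fraction \(\delta\) of the gap to the true stopped hazard and never overshoots.

\subsection{Convergence of CFM}

Following \citet{tan2026}, let \(\mathcal M\) be the convex class of conditional densities \(p\) on \([0,I]\) such that, for all \((t,\bm x),(s,\bm x')\in\Omega\),
\[
p(t\mid\bm x)\ge c,\qquad
|p(t\mid\bm x)-p(s\mid\bm x')|\le C_t|t-s|+C_x\|\bm x-\bm x'\|,\qquad
\inf_{y\in\mathcal S_{\bm x}}S_p(y\mid\bm x)\ge\delta.
\]
The observed log-likelihood is
\[
\lobs(p)=\mathbb E\left[\Delta\log p(Y\mid\bm X)+(1-\Delta)\log S_p(Y\mid\bm X)\right].
\]
A density \(p^\star\in\mathcal M\) is \emph{stationary} if the one-sided directional derivative \(D\lobs(p^\star)[p-p^\star]\) is at most zero for all \(p\in\mathcal M\).
We write \(\mathcal W_2\) for the quadratic Wasserstein distance.

\begin{Theorem}[Convergence of CFM]\label{the:main}
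Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. Take \(c\) and \(\delta\) from \eqref{eq:const}, and put
\[
\varepsilon_k=c^{-1}\,(1+I\|h_T\|_\infty)\,\|h_0-h_T\|_\infty\,(1-\delta)^k.
\]
Then \(\|p_k-p_T\|_\infty\le c\,\varepsilon_k\to0\), and the following hold.
\begin{itemize}
\item[(a)] For some finite \(C_t\) and \(C_x\), the class \(\mathcal M\) contains \(p_T\) and every \(p_k\).
\item[(b)] The density \(p_T\) maximizes \(\lobs\) over \(\mathcal M\) and is stationary. It is the only limit point of \(\{p_k\}\) in \(\|\cdot\|_\infty\), so every limit point is stationary.
\item[(c)] For all \(k\ge0\) and \(\bm x\in\mathcal X\),
\begin{gather*}
|\lobs(p_k)-\lobs(p_T)|\le\varepsilon_k,\\
\mathcal W_2(\widetilde T_k,T\mid\bm X=\bm x)\le I\varepsilon_k,\\
\sup_{0\le y<t\le I}\left|\log p_k(t\mid\bm x,T>y)-\log p_T(t\mid\bm x,T>y)\right|\le2\varepsilon_k.
\end{gather*}
\end{itemize}
\end{Theorem}

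Theorem~\ref{the:main}, proved in Part~\ref{sup:main}, contains Theorem~4 of \citet{tan2026}.
Their part~(c) asserts that the three left-hand sides tend to zero when \(p_T\) is the only stationary point, with \(y\) confined to a set on which \(S_T(y\mid\bm x)\) is bounded away from zero.
Neither restriction is needed here.
Their remaining hypothesis, \(\lobs(p_0)>-\infty\), already follows from Assumption~\ref{as:2}(b).

\begin{Remark}[Order of Convergence]
The convergence is in general no faster than geometric.
If \(p_0=p_T\) for \(t\le\tau\), then induction in \eqref{eq:update} gives \(A_k=A_T\) and \(p_k-p_T=A_T(\tau)^k(p_0-p_T)\).
Here \(A_T(\tau)\ge\mathbb P(\Delta=0\mid\bm X=\bm x)>0\).
\end{Remark}

\section{Discussion}\label{sec:disc}

We have shown that population CFM converges because each step averages the current hazard with the true one.
The same identity accounts for the identifiability of \(p_T\), the geometric rate, and the uniform regularity of the iterates.

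Like the original theorem, our result concerns exact minimization of the population loss. It does not cover sampling error or the approximation error of a neural network.
The averaging identity also relies on right censoring, under which a subject is either still observed or imputed at each time.
Interval censoring would call for a further argument.

\appendix
\section{Supplementary Materials}

\subsection{Proof of Proposition~\ref{pro:complete}}\label{sup:complete}

Condition on \(\bm X=\bm x\). Adding the uncensored and censored contributions, \(W\) has density
\[
g_1(t)+\int_0^\tau g_0(y)\,\frac{p(t)\,\mathbb I(t>y)}{S_p(y)}\,\dd y=g_1(t)+A_p(t)\,p(t).
\]
This function is continuous on \(\Omega\) and at least \(g_1\ge c\), so it lies in \(\mathcal P\).
The event \(W>t\) occurs if \(Y>t\), or if the subject is censored at some \(y\le t\) and the imputed time exceeds \(t\). Hence, for \(t\le\tau\),
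\[
S_{\Psi p}(t)=R(t)+\int_0^t g_0(y)\,\frac{S_p(t)}{S_p(y)}\,\dd y=R(t)+A_p(t)\,S_p(t).
\]
Replacing \(t\) by \(t\wedge\tau\) gives the second equation in \eqref{eq:update}.

Since \(T=Y\) when \(\Delta=1\), we have \(p_T\ge g_1\ge c\) for almost every \(t\), and so for every \(t\) by continuity. Thus \(p_T\in\mathcal P\).
By the independence of \(T\) and \(C\), the law of \(T\) given \(\Delta=0\) and \(Y=y\) is \(p_T(\cdot\mid\bm x,T>y)\).
Completing the data with \(p_T\) therefore reproduces the law of \(T\), which means that \(\Psi p_T=p_T\). \qed

\subsection{Proof of Proposition~\ref{pro:flow}}\label{sup:flow}

Fix \(\bm x\). For \(0<u<1\), the pair \((W_u,W)\) has density \(p_Z(\zeta)m(t)/(1-u)\) at \((z,t)\).
The denominator in \eqref{eq:field} is positive for \(0<z<I\), because \(\zeta\) is near \(z\) when \(t\) is near \(z\).
So \(v(u,z)=\mathbb E(W-Z\mid W_u=z)\), which minimizes \eqref{eq:loss} and satisfies \(|v|\le I\).

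Let \(F(u,z)=\mathbb P(W_u\le z)\), and let \(F_Z\) be the distribution function of \(Z\).
For \(0<u<1\), we have \(F(u,z)=\int_0^I F_Z(\zeta)m(t)\,\dd t\).
The function \(F_Z\) is Lipschitz and is \(C^1\) away from \(0\) and \(I\), and \(\zeta\) takes these values for at most two \(t\).
By dominated convergence, \(F\) is \(C^1\) on \((0,1)\times\mathbb R\), with
\[
\partial_zF=\frac1{1-u}\int_0^I p_Z(\zeta)m(t)\,\dd t,
\qquad
\partial_uF=-\frac1{1-u}\int_0^I(t-\zeta)\,p_Z(\zeta)m(t)\,\dd t.
\]
Both derivatives vanish for \(z\notin(0,I)\). Consequently,
\begin{equation}\label{eq:transport}
\partial_uF+v\,\partial_zF=0\qquad\text{on }(0,1)\times\mathbb R.
\end{equation}
Also, \(F\) is continuous on \([0,1]\times[0,I]\), since \(W_u\) is continuous in \(u\) and has no atoms.
For each \(u\in[0,1]\), the density of \(W_u\) is positive on \((0,I)\), so \(F(u,\cdot)\) is an increasing bijection from \([0,I]\) to \([0,1]\).

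For \(a\in[0,1]\), define the quantile curve \(z_a(u)\in[0,I]\) by \(F(u,z_a(u))=a\).
Its graph is closed, so it is continuous on \([0,1]\).
If \(0<a<1\), the implicit function theorem and \eqref{eq:transport} give \(z_a'(u)=v(u,z_a(u))\) on \((0,1)\).
If \(a\) is \(0\) or \(1\), both sides of this equation are zero.
As \(v\) is bounded, each \(z_a\) is Lipschitz and is a solution.
Conversely, \eqref{eq:transport} and the chain rule show that \(F(u,Z_u)\) is constant along any solution.
The solutions are therefore exactly the quantile curves, and one passes through each point.
If \(Z_0\sim p_Z\), the level \(a=F(0,Z_0)\) is uniform on \([0,1]\), so \(Z_u=z_a(u)\) has distribution function \(F(u,\cdot)\). \qed

\subsection{Proof of Theorem~\ref{the:average}}\label{sup:average}

Dividing the two equations in \eqref{eq:update} gives
\[
h_{\Psi p}=\frac{g_1+A_p\bar S_p\,h_p}{R+A_p\bar S_p}=(1-\theta_p)\,\frac{g_1}{R}+\theta_p\,h_p.
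\]
Since \(\delta\le R\le R+A_p\bar S_p=\bar S_{\Psi p}\le1\), we have \(0\le\theta_p\le1-\delta\).
At the fixed point \(p=p_T\), the display forces \(h_T=g_1/R\).
Substituting this back gives \eqref{eq:average}. \qed

\subsection{Proof of Theorem~\ref{the:main}}\label{sup:main}

Let \(B=\|h_0-h_T\|_\infty\). By \eqref{eq:recursion} and Theorem~\ref{the:average},
\begin{equation}\label{eq:decay}
h_{k+1}-h_T=\theta_k\,(h_k-h_T),
\qquad
\|h_k-h_T\|_\infty\le B(1-\delta)^k.
\end{equation}
The map \(a\mapsto e^{-a}\) is \(1\)-Lipschitz for \(a\ge0\), so \eqref{eq:inverse} gives \(|\bar S_k-\bar S_T|\le I\|h_k-h_T\|_\infty\). Hence
\begin{equation}\label{eq:sup}
|p_k-p_T|\le|h_k-h_T|\,\bar S_k+h_T\,|\bar S_k-\bar S_T|\le c\,\varepsilon_k.
\end{equation}

\paragraph*{Proof of (a).}
Every member of \(\mathcal P\) meets the lower bound and the tail bound in the definition of \(\mathcal M\), the latter by \eqref{eq:bounds}.
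Since \(p_T\) is Lipschitz, it remains to bound \(\Lip(p_k)\) uniformly in \(k\).
We use the elementary rules
\begin{align*}
\Lip(fg)&\le\|f\|_\infty\Lip(g)+\|g\|_\infty\Lip(f),
&\Lip(1/f)&\le\delta^{-2}\Lip(f)\quad\text{if }f\ge\delta,\\
\Lip(Jf)&\le\|f\|_\infty+I\Lip(f),
&\Lip(e^{-f})&\le\Lip(f)\quad\text{if }f\ge0.
\end{align*}
With Assumption~\ref{as:2}(a), they show that \(R\), \(h_T\) and \(h_0\) are Lipschitz.
Put \(L_k=1+\Lip(h_k-h_T)\), so that \(L_0<\infty\), and consider in turn
\[
h_k,\qquad
\bar S_k=e^{-Jh_k},\qquad
p_k=h_k\bar S_k,\qquad
A_k=J(g_0/\bar S_k),\qquad
\theta_k=1-\frac{R}{R+A_k\bar S_k}.
\]
By \eqref{eq:bounds} and \eqref{eq:decay}, these functions are bounded uniformly in \(k\), and both denominators are at least \(\delta\).
Applying the rules from left to right, each has Lipschitz constant at most \(KL_k\), with \(K\) independent of \(k\).
The product rule applied to \eqref{eq:decay} now gives
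\[
L_{k+1}\le1+\|\theta_k\|_\infty\Lip(h_k-h_T)+\|h_k-h_T\|_\infty\Lip(\theta_k)
\le\left\{1+KB(1-\delta)^k\right\}L_k.
\]
Therefore \(L_k\le L_0e^{KB/\delta}\) and \(\Lip(p_k)\le KL_0e^{KB/\delta}\) for all \(k\).

\paragraph*{Proof of (b).}
Let \(p\in\mathcal M\). The ratios \(p/p_T\) and \(S_p/S_T\) are bounded, so we may differentiate under the expectation. This gives
\begin{align*}
D\lobs(p_T)[p-p_T]
&=\mathbb E_{\bm X}\left[\int_0^I g_1\,\frac{p-p_T}{p_T}\,\dd t+\int_0^\tau g_0\,\frac{S_p-S_T}{S_T}\,\dd y\right]\\
&=\mathbb E_{\bm X}\int_0^I(p-p_T)\left(\frac{g_1}{p_T}+A_T\right)\dd t
=\mathbb E_{\bm X}\int_0^I(p-p_T)\,\dd t=0.
\end{align*}
The second equality is Fubini's theorem, and the third is \(\Psi p_T=p_T\).
Thus \(p_T\) is stationary.
Applying \(\log a\le a-1\) to the same two ratios gives
\(\lobs(p)-\lobs(p_T)\le D\lobs(p_T)[p-p_T]=0\), so \(p_T\) is a maximizer.
By \eqref{eq:sup}, it is the only limit point.

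\paragraph*{Proof of (c).}
Since \(p_k,p_T\ge c\), \eqref{eq:sup} implies \(|\log p_k-\log p_T|\le\varepsilon_k\), that is,
\(e^{-\varepsilon_k}p_T\le p_k\le e^{\varepsilon_k}p_T\).
Integrating over \([y,I]\) gives \(|\log S_k(y)-\log S_T(y)|\le\varepsilon_k\) for every \(0\le y<I\).
These two logarithmic bounds yield the first and third inequalities.

For the second, let \(t_k\) and \(t_T\) be the quantiles of \(p_k\) and \(p_T\) at a common level, so that \(S_k(t_k)=S_T(t_T)\). Then
\[
c\,|t_k-t_T|\le|S_T(t_k)-S_T(t_T)|=|S_T(t_k)-S_k(t_k)|\le Ic\,\varepsilon_k.
\]
Coupling \(\widetilde T_k\) and \(T\) through a common uniform level gives \(\mathcal W_2(\widetilde T_k,T\mid\bm X=\bm x)\le I\varepsilon_k\). \qed

\end{document}
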